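\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,latexsym,amsfonts}
\usepackage[cmex10]{amsmath}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Exact limits of alias-free sampling under a minimum inter-sample spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a real stationary process can be sampled only at times that are at least $d$ apart. Srivastava and Sengupta showed that no point process sampling scheme is then alias-free for all spectra. We determine exactly how much spectral decay removes this obstruction. For a nondecreasing function $W$, an alias-free scheme exists for the spectra that integrate $e^{W(|\lambda|)}$ if and only if $\int_1^\infty W(\lambda)\lambda^{-2}d\lambda=\infty$. The threshold is the same whether or not the sampling times are recorded. In particular, the covariance sequence produced by one ergodic scheme identifies all bandlimited spectra, and all spectra with exponential tails. Renewal sampling cannot do this. Without recorded times, the supremum of its alias-free bandwidths is exactly $2\pi/d$, twice the Nyquist limit. The bandwidth previously shown to be attainable without recorded times was $1.1\pi/d$.
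\end{abstract}

\section{Introduction}\label{S1}

The spectrum of a continuous time stationary process usually has to be inferred from samples. Before asking how well this can be done, one must ask whether the samples determine the spectrum at all. Samples taken at a fixed spacing $d$ do so when the spectrum is confined to $[-\pi/d,\pi/d]$. Over any wider band, different spectra become aliases of one another.

Shapiro and Silverman \cite{SS} discovered that random sampling times can remove this ambiguity. Their notion of alias-free sampling, developed by Beutler \cite{Beutler}, requires the spectrum to be determined by the covariance sequence of the sampled values alone. Masry \cite{Masry} proposed a less demanding notion, in which the sampling times may also be used. Poisson sampling meets both requirements, but it calls for samples that are arbitrarily close together.

Srivastava and Sengupta \cite{SrSe} examined what happens when successive samples must be at least $d$ apart. Their main result is that no point process scheme is then alias-free for the class of all spectra, in either sense. They also obtained two positive results for bandlimited spectra. In Masry's sense, suitable renewal schemes are alias-free on every finite band. In the sense of Shapiro and Silverman, a particular renewal scheme is alias-free on $[-1.1\pi/d,1.1\pi/d]$. They later constructed an estimator for spectra limited to a known band \cite{SrSe2}, and the distortion of standard estimators by an instrument's dead time has been studied in \cite{BVG}. Both of these works use the sampling times. We know of no later improvement of the constant $1.1$, and of no constrained scheme shown to be alias-free, without the sampling times, on an unbounded range of frequencies.

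Thus there is a wide gap between the negative and the positive results. In this paper we close it for all classes of spectra defined by a monotone tail condition. The boundary is given by a logarithmic integral, and it is the same for the two notions. We also find the exact bandwidth available to renewal schemes.

The logarithmic integral comes from the work of Paley and Wiener, Ingham and Levinson on the decay of Fourier transforms of compactly supported functions \cite{PW,Ingham,Levinson,Koosis}. The negative half of our characterization is an application of that theory, and so is the positive half when the sampling times are known. The main new result is the positive half when they are not known.

Section~\ref{S2} recalls the two notions. Section~\ref{S3} states the results, first for general spectra and then for bandlimited ones. Section~\ref{S4} explains what they imply for estimation, and Section~\ref{S5} concludes. The proofs are in the appendix.

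\section{Notions of Alias-free Sampling}\label{S2}

Let $X$ be a real, zero mean, mean square continuous and wide sense stationary process. Its covariance function is
$$C(t)=\int e^{i\lambda t}\,\Phi(d\lambda),$$
where the spectrum $\Phi$ is a finite positive measure on the line. Because $X$ is real, $\Phi$ is symmetric. Let $\tau=\{t_n\}$ be the sampling times and $T_n=t_n-t_{n-1}$ the spacings. We make the following assumptions.

\medskip
Assumption {\bf A1.} $\tau$ and $X$ are independent.

Assumption {\bf A2.} The sequence $\{T_n\}$ is strictly stationary, with finite mean $1/\beta$.

Assumption {\bf A3.} $T_n\ge d$ for all $n$, where $d>0$ is given.

\medskip
Such a sequence is a stationary point process of intensity $\beta$, viewed from a typical point \cite{Thorisson}. By {\bf A3}, the point process is orderly and has finite second moments. Hence all the assumptions of \cite{SrSe} are met.

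Put $S_0=0$ and $S_n=T_1+\cdots+T_n$. The covariance sequence $R=\{r(n)\}$ of the sampled values is given by
$$r(n)=r(-n)=E[X(t_n)X(t_0)]=E\,C(S_n),\qquad n\ge0 .$$

\noindent{\bf Definition 1} \cite{SS,Beutler}. A scheme is alias-free for a class $\mathbb S$ of spectra if the map $\Phi\mapsto R$ is one-to-one on $\mathbb S$.

\medskip
If the times are recorded, one can form the random measure $\sum_nX(t_n)\delta_{t_n}$. Its covariance measure is
$$\mu_z(du)=\beta\, C(u)\Big[\delta_0(du)+\sum_{n\ge1}\big\{\Pr(S_n\in du)+\Pr(-S_n\in du)\big\}\Big].$$

\noindent{\bf Definition 2} \cite{Masry}. A scheme is alias-free for $\mathbb S$ if the map $\Phi\mapsto\mu_z$ is one-to-one on $\mathbb S$.

\medskip
Two covariance functions with the same $\mu_z$ agree almost surely at each $S_n$, so they have the same $R$. Therefore a scheme that is alias-free according to Definition~1 is also alias-free according to Definition~2.

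A scheme is a {\it renewal} scheme if its spacings are independent and identically distributed (i.i.d.). It is {\it regenerative} if its spacings form the stationary version of a concatenation of i.i.d.\ finite strings of spacings, the strings having finite mean duration. Regenerative schemes satisfy {\bf A2} and are ergodic \cite{Thorisson}.

\section{Sampling under Constraint}\label{S3}

\subsection{General spectra}

For a nondecreasing function $W:[0,\infty)\to[0,\infty)$, let
$$\mathbb S_W=\Big\{\Phi:\ \int e^{W(|\lambda|)}\,\Phi(d\lambda)<\infty\Big\},\qquad
J(W)=\int_1^\infty\frac{W(\lambda)}{\lambda^2}\,d\lambda .$$

\noindent{\bf Theorem 1.} Let $d>0$ and $W$ be given.
\begin{enumerate}
\item[(a)] If $J(W)<\infty$, no scheme satisfying {\bf A1}--{\bf A3} is alias-free for $\mathbb S_W$ according to either definition. One pair of spectra in $\mathbb S_W$, with bounded densities, is aliased by all such schemes.
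\item[(b)] If $J(W)=\infty$, there is a regenerative scheme satisfying {\bf A1}--{\bf A3} that is alias-free for $\mathbb S_W$ according to both definitions. Its mean spacing is at most an absolute constant times $d$.
\end{enumerate}

\medskip
Theorems~1 and~2 of \cite{SrSe} correspond to $W=0$ in part~(a), whose proof uses only independence and separation. Part~(a) extends them to tails as light as $\exp(-|\lambda|/\log^2|\lambda|)$, and part~(b) shows that they extend to no class $\mathbb S_W$ other than those in part~(a). No smoothness or convexity of $W$ is needed, and the spectra may have atoms or singular parts. The choice $W(\lambda)=\lambda/\log(e+\lambda)$ gives the following.

\medskip\noindent{\bf Corollary 1.} There is a single regenerative scheme satisfying {\bf A1}--{\bf A3} that is alias-free according to Definition~1 for the class of all spectra with $\int e^{a|\lambda|}\Phi(d\lambda)<\infty$ for some $a>0$. This class contains every bandlimited spectrum.

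\medskip
The difficulty in part~(b) lies in Definition~1. Recorded times can reveal $C(t)$ at every $t\ge d$. By contrast, $S_n\ge nd$, so only about $L/d$ terms of $R$ involve the values of $C$ on $[0,L]$. Each of these terms is also an average over everything that the scheme does.

The proof starts from a slow renewal scheme and inserts rare bursts of closely spaced samples. We form a combination of the $r(n)$ with rapidly growing coefficients of alternating sign. A burst fits many samples into a short time, so it attaches a much larger coefficient to a given lag than the slow scheme does. Suitably chosen bursts can then cancel the contribution of the rest of the scheme and leave a prescribed value of $C$. Their existence follows from a duality argument.

\subsection{Bandlimited spectra}

The spacings in Theorem~1(b) are dependent. The next result shows that dependence is unavoidable. For renewal schemes, aliasing according to Definition~1 already occurs on a fixed finite band.

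\medskip\noindent{\bf Theorem 2.} No renewal scheme satisfying {\bf A1}--{\bf A3} is alias-free according to Definition~1 for the spectra supported on $[-2\pi/d,2\pi/d]$.

\medskip
Every smaller band can be handled by a slight perturbation of uniform sampling.

\medskip\noindent{\bf Theorem 3.} Let $1<\sigma<2$ and $0<\lambda_0<(1+1/\sigma)\pi/d$. Consider the renewal scheme whose spacing is $d$ with probability $1-p$ and $(1+\sigma)d$ with probability $p$. For all sufficiently small $p>0$, it is alias-free according to Definition~1 for the spectra supported on $[-\lambda_0,\lambda_0]$.

\medskip
Letting $\sigma\downarrow1$, we find that an alias-free renewal scheme for $[-\lambda_0,\lambda_0]$ exists if and only if $\lambda_0<2\pi/d$. Its mean spacing can be arbitrarily close to $d$. The example in \cite[Theorem 4]{SrSe} has $\lambda_0=1.1\pi/d$ and mean spacing $1.352d$.

Let $f$ be the characteristic function of the spacing. Theorem~3 of \cite{SrSe} states that a renewal scheme is alias-free on a band if and only if the image of the band under $f$ does not divide the plane. For real processes this condition is not necessary: the curves in our Theorem~3 do divide the plane when $\lambda_0>\pi/d$. The proof in \cite{SrSe} passes to arbitrary complex measures, whereas a difference of two spectra is real and symmetric. We do not use that criterion.

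Symmetry also explains why Theorem~2 needs more than a known argument. A test function of the kind used in Logan's extremal problem \cite{Logan,GIT} shows that $\im f$ has a zero in $(0,2\pi/d]$. Indeed, $\int_0^{2\pi}(1-\cos\lambda)\sin(\lambda t)\,d\lambda\le0$ for $t\ge1$. Such a zero only confuses $\lambda$ with $-\lambda$, which does no harm to a real process. We apply the argument principle to the chords of the curve instead.

\section{Scope for Estimation}\label{S4}

The proof of Theorem~1(b) gives more than uniqueness. For the scheme obtained there, every rational $q$ and every $\epsilon>0$, there are finitely many numbers $\gamma_n$ such that
\begin{equation}\label{stab}
\Big|C(q)-\sum_n\gamma_n\,r(n)\Big|\le\epsilon\int e^{W(|\lambda|)}\,\Phi(d\lambda)\qquad\mbox{for all }\Phi\in\mathbb S_W .
\end{equation}
Thus consistent estimates of finitely many $r(n)$ recover $C(q)$ to any prescribed accuracy.

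This is an existence statement. The scheme depends on $W$ and comes from a category argument. The constant in the bound on its mean spacing is very large, and we have no useful bound on the $\gamma_n$. We therefore claim no rate of convergence. The schemes of Theorem~3, on the other hand, are elementary.

\section{Concluding Remarks}\label{S5}

A minimum spacing rules out alias-free sampling for $\mathbb S_W$ exactly when $J(W)$ is finite. For these classes, the loss of the sampling times does not affect what can be identified, provided that the scheme may be designed freely. It matters a great deal if the spacings must be independent, since the bandwidth is then limited to twice that of uniform sampling. It remains open whether one scheme can serve, under Definition~1, for all $W$ with $J(W)=\infty$, and what rates of estimation are possible without the sampling times.

\appendix
\setcounter{equation}{0}
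\renewcommand{\theequation}{A.\arabic{equation}}

A change of time scale does not affect the finiteness of $J(W)$. We take $d=1$ throughout.

\bigskip\noindent{\bf Proof of Theorem 1(a).} We combine the observation in \cite{SrSe} that lags in $(0,1)$ are never seen with the classical infinite product of \cite{Ingham}. Let $W_1(\lambda)=W(\lambda)+\sqrt\lambda$ and $\lambda_j=\inf\{\lambda\ge1:W_1(\lambda)\ge j\}$ for $j\ge1$. Then
$$\sum_j\frac1{\lambda_j}=\int_1^\infty\frac{\#\{j:\lambda_j<\lambda\}}{\lambda^2}\,d\lambda\le J(W_1)<\infty .$$
Choose $j_0$ with $\sum_{j>j_0}e/\lambda_j<1/2$, and put
$$g(\lambda)=\prod_{j>j_0}\frac{\sin(e\lambda/\lambda_j)}{e\lambda/\lambda_j}.$$
This is the characteristic function of a distribution with compact support in $(-1/2,1/2)$. For $|\lambda|\ge1$, each factor with $j\le W_1(|\lambda|)$ has modulus at most $1/e$. So $|g(\lambda)|\le e^{j_0+1-W_1(|\lambda|)}$.

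Normalize $g(\lambda)^2$ and $\lambda^2g(\lambda)^2$ to have integral one. They are different bounded spectral densities in $\mathbb S_W$. The first has a smooth covariance function supported in $(-1,1)$. The covariance function of the second is a multiple of the second derivative of that function. Both covariance functions equal $1$ at zero and vanish for $|t|\ge1$. Under {\bf A3} they give the same $R$ and the same $\mu_z$.\hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem 1(b).} It suffices to treat Definition~1. Extend $W$ by zero to the negative axis, and replace $W(\lambda)$ by $\int_{\lambda-1}^\lambda W$. This does not increase $W$, and it preserves $J(W)=\infty$. So we may assume that $W$ is continuous. Note that $W(\lambda)\to\infty$.

Let $\mathbb B$ be the set of real symmetric signed measures $\nu$ with $\int e^{W(|\lambda|)}|\nu|(d\lambda)\le1$. In this proof $C$ denotes the transform $C(t)=\int e^{i\lambda t}\nu(d\lambda)$ of such a measure. It is real and even, and $|C|\le1$.

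\medskip\noindent{\it Step 1: The use of $J(W)=\infty$.}

\medskip\noindent{\bf Lemma 1.} Given a real $q$ and $\epsilon,L>0$, there is $B<\infty$ such that
$$|C(q)-C(0)|\le\epsilon/2+B\sup_{t\ge L}|C(t)|\qquad\mbox{for all }\nu\in\mathbb B .$$

\noindent{\it Proof.} Otherwise there are $\nu_j\in\mathbb B$ with $|C_j(q)-C_j(0)|>\epsilon/2$ and $\sup_{t\ge L}|C_j(t)|\le2/j$. Pass to a subsequence along which $e^{W(|\lambda|)}\nu_j(d\lambda)$ converges weak$^*$. Since $e^{i\lambda t-W(|\lambda|)}$ vanishes at infinity, $C_j$ converges pointwise to the transform $C$ of some $\nu\in\mathbb B$. We have $C(q)\ne C(0)$, and $C(t)=0$ for $|t|\ge L$.

For each $a>0$, the function $G(\lambda)=\nu([\lambda,\lambda+a])$ is therefore entire of exponential type and bounded on the real line. Unless such a function vanishes identically, it satisfies $\int(1+\lambda^2)^{-1}\log|G(\lambda)|\,d\lambda>-\infty$ \cite[Ch.~III]{Koosis}. But $|G(\lambda)|\le e^{-W(\lambda)}$ for $\lambda>0$. Hence $G=0$ for every $a$, and $\nu=0$, a contradiction.\hfill$\Box$

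\medskip\noindent{\it Step 2: Generating functions.} A {\it word} is a finite nonempty string of real numbers $\ge1$, called its {\it letters}. Its {\it duration} is the sum of its letters. Let $P$ be a probability law on words with finite mean duration, and let $\ell(P)$ be the mean number of letters. Concatenating i.i.d.\ words of law $P$ defines a regenerative scheme satisfying {\bf A3}. These laws form a complete metric space under
$$\|P-Q\|=\int(\mbox{duration})\,d|P-Q| .$$

A {\it window} is a nonempty string of consecutive letters. Give a window with $n$ letters and duration $t$ the weight $s^ne^{i\lambda t}$. For a word of law $P$, let $\Psi(s,\lambda)$ be the expected weight of the whole word. Let $V$, $U$ and $I$ be the expected total weights of its initial windows, its final windows and all its windows, respectively.

In the concatenation, a window starting in a given word either stays in that word, or consists of a final window, some whole words and an initial window. So, for $|s|<1$, the expected total weight of the windows starting in a given word is
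\begin{equation}\label{H}
H_P(s,\lambda)=I+\frac{UV}{1-\Psi}=\sum_{n\ge1}H_{P,n}(\lambda)s^n,\qquad H_{P,n}(\lambda)=\ell(P)\,Ee^{i\lambda S_n}.
\end{equation}
The last identity is the cycle formula that defines the stationary version. For $|s|\le1/4$, any word contributes at most $1/4$ in modulus to $\Psi$, at most $1/3$ to $U$ and $V$, and at most its duration to $I$. By Cauchy's formula, $P\mapsto H_{P,n}$ is continuous in the supremum norm for each $n$.

For the law $P^N$ of $N$ concatenated independent words, summation of geometric series gives, when $\Psi\ne1$,
\begin{equation}\label{rep}
\Psi_N=\Psi^N,\quad U_N=U\frac{1-\Psi^N}{1-\Psi},\quad V_N=V\frac{1-\Psi^N}{1-\Psi},\quad
I_N=NH_P-UV\frac{1-\Psi^N}{(1-\Psi)^2}.
\end{equation}

\medskip\noindent{\it Step 3: Building blocks.} Put $s_0=e^{20}$, and let $D$ be the open $1/4$-neighbourhood of $[-s_0,0]$ in the complex plane. A {\it long letter} is $128$ plus an exponential variable with mean $\mu=512s_0$. Its characteristic function is $f(\lambda)=e^{128i\lambda}/(1-i\mu\lambda)$. Since $|f(\lambda)-(1-i\mu\lambda)^{-1}|\le128/\mu$, we have $\re f\ge-1/(4s_0)$. Consequently, with $w=sf(\lambda)$ and $v=w/(1-w)$,
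\begin{equation}\label{w}
\re w\le1/2,\qquad |v|\le1\qquad\mbox{on }D\times\mathbb R .
\end{equation}
Let $P_0$ be the law of the word consisting of one long letter.

For an integer $k\ge3$ and $x\in[1,3]$, a {\it burst} consists of $k_1=\lfloor(k-1)/2\rfloor$ letters equal to $1$, then the letter $x$, then $k_2=\lceil(k-1)/2\rceil$ letters equal to $1$. It has $k$ letters and duration $k-1+x$. A {\it run} consists of $k+N$ independent long letters, where $N$ is an independent Poisson variable with mean $100k$. Let $P_{k,x}$ be the law of a run, followed by the burst, followed by an independent run. Then $\ell(P_{k,x})=203k$, and the mean duration is at most an absolute constant times $k$.

Let $\mathbb A$ be the set of finite mixtures of $P_0$ and the laws $P_{k,x}^N$, $N\ge1$.

\medskip\noindent{\bf Lemma 2.} For $P\in\mathbb A$, the functions $\Psi,U,V,I$ and $H_P$ are bounded and continuous on $D\times\mathbb R$ and analytic in $s$, and $\re\Psi\le1/2$. For $P_{k,x}$ we have $|\Psi|\le1/2$ and, uniformly in $k$, $x$ and $\lambda$,
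\begin{equation}\label{asym}
H_{P_{k,x}}(-s_0,\lambda)=(-s_0)^ke^{i\lambda(k-1+x)}h(\lambda)+O(s_0^{k/2}),
\end{equation}
where
$$h(\lambda)=\frac{(w-\zeta)^2}{(1-w)^2(1-\zeta)^2},\qquad w=-s_0f(\lambda),\quad\zeta=-s_0e^{i\lambda}.$$

\noindent{\it Proof.} Use the subscripts $r$ and $b$ for a run and a burst. On $D$ we have $1+|s|\le e^{21}$, so $|\Psi_b|,|U_b|,|V_b|\le e^{21k}$. For $P_0$ we have $\Psi=U=V=I=w$ and $H_{P_0}=v$. Averaging (\ref{rep}) over the length of a run gives
$$\Psi_r=w^ke^{100k(w-1)},\qquad U_r=V_r=v(1-\Psi_r),\qquad I_r=101kv-v^2(1-\Psi_r).$$
By (\ref{w}), $|\Psi_r|\le e^{-29k}$. For $P_{k,x}$,
\begin{gather*}
\Psi=\Psi_r^2\Psi_b,\qquad V=V_r+\Psi_rV_b+\Psi_r\Psi_bV_r,\qquad U=U_r+\Psi_rU_b+\Psi_r\Psi_bU_r,\\
I=2I_r+I_b+U_rV_b+U_bV_r+U_r\Psi_bV_r .
\end{gather*}
Thus $|\Psi|\le e^{-37k}$ and $U,V=O(1)$. The assertions about $\mathbb A$ follow from (\ref{rep}), (\ref{w}) and the linearity of $\Psi,U,V,I$ in $P$. We also obtain
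$$H_{P_{k,x}}=I_b+v(U_b+V_b)+v^2\Psi_b+O(k).$$
Set $s=-s_0$. The windows of the burst that miss its middle letter contribute $O(s_0^{k/2})$ to this expression. Those that contain it contribute
$$-s_0e^{i\lambda x}\prod_{j=1}^2\big(1+\zeta+\cdots+\zeta^{k_j}+v\zeta^{k_j}\big)
=-s_0e^{i\lambda x}\prod_{j=1}^2\Big\{\zeta^{k_j}\Big(v-\frac{\zeta}{1-\zeta}\Big)+O(1)\Big\}.$$
Since $k_1,k_2\le k/2$ and $(v-\zeta/(1-\zeta))^2=h$, this proves (\ref{asym}).\hfill$\Box$

\medskip
Call a window with $n$ letters {\it slow} if its duration is at least $64n$. This is the case if at least half of its letters are long. We need two facts.
\begin{enumerate}
\item[(S1)] For each $P\in\mathbb A$ there is an integer $m\ge3$ such that all windows of the concatenation with at least $m$ letters are slow. Indeed, if $K\ge3$ bounds the burst sizes, a window with $n$ letters has at most $n/3+2K$ burst letters. So $m=12K$ will do.
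\item[(S2)] Under $P_{k,x}$, a window is slow unless it meets exactly one burst. Indeed, a window meeting $j\ge2$ bursts contains at least $2k(j-1)\ge kj$ long letters.
\end{enumerate}

\medskip\noindent{\it Step 4: An alternating functional.} Fix $P\in\mathbb A$, and take $m$ from (S1). For a parameter $Y>0$, put
$$y(u)=\max(20,Y/\sqrt u),\qquad b(t)=\int_0^ty(u)\,du .$$
The function $b$ is concave, $b(0)=0$, and $b(t)-20t$ is constant for large $t$. Moreover,
\begin{equation}\label{b}
y(64u)\ge y(u)/8,\qquad b(64t)\ge8b(t),\qquad b(k)\ge10k+Y\quad(k\ge1).
\end{equation}
Let $c_n=(-1)^ne^{b(n)}$ for $n\ge m$ and $c_n=0$ for $n<m$. Put $a_n=c_n-c_{n-1}$. Then $a_n=0$ for $n<m$, and
$$e^{b(n)}\le(-1)^na_n\le2e^{b(n)}\qquad(n\ge m).$$
There is $A>0$ such that $a_n=A(-s_0)^n$ for all large $n$. For a bounded analytic function $G$ on $D$ with Taylor series $\sum_{n\ge1}G_ns^n$ at zero, define
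$$\mathcal L(G)=A\,G(-s_0)+\sum_{n\ge1}\{a_n-A(-s_0)^n\}G_n .$$
The sum is finite, so $\mathcal L$ is continuous in the supremum norm. It has three further properties.
\begin{enumerate}
\item[(L1)] If $\sum|a_nG_n|<\infty$, then $\mathcal L(G)=\sum a_nG_n$. In this case the Taylor series converges absolutely on $|s|\le s_0$, and so it represents $G$ at $-s_0$.
\item[(L2)] $\mathcal L(s/(1-s))=0$. The left side is the value at $u=1$ of the rational function with Taylor series $\sum a_nu^n=(1-u)\sum c_nu^n$. The last series is that of a rational function whose only finite pole is $-1/s_0$.
\item[(L3)] Uniformly on bounded sets of functions $G$, the functional $\mathcal L$ is a limit of finite linear combinations of the $G_n$. To see this, map the unit disc conformally onto $D$ by $\chi$, with $\chi(0)=0$. The $j$th Taylor coefficient of $G\circ\chi$ is a fixed linear combination of $G_1,\ldots,G_j$, and its modulus is at most $\sup|G|$. Now truncate the series of $G\circ\chi$ at the point $\chi^{-1}(-s_0)$.
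\end{enumerate}
For $Q\in\mathbb A$, put $\Lambda_Q(\lambda)=\mathcal L(H_Q(\cdot,\lambda))$. This function is bounded and continuous, and $\Lambda_Q(-\lambda)=\overline{\Lambda_Q(\lambda)}$. Hence $\Lambda_Q[\nu]=\int\Lambda_Q\,d\nu$ is real for $\nu\in\mathbb B$. By (\ref{H}) and (L2), $\Lambda_Q(0)=0$. We write $\Lambda_{k,x}$ when $Q=P_{k,x}$.

\medskip\noindent{\it Step 5: The main approximation.}

\medskip\noindent{\bf Lemma 3.} Given $P\in\mathbb A$, a real $q$ and $\epsilon,\delta>0$, there are $Y$, finitely many pairs $(k_j,x_j)$, and weights $\alpha_j\ge0$ with $\sum\alpha_jk_j\le\delta$, such that
\begin{equation}\label{main}
\sup_{\nu\in\mathbb B}\Big|\Lambda_P[\nu]+\sum_j\alpha_j\Lambda_{k_j,x_j}[\nu]-\{C(q)-C(0)\}\Big|<2\epsilon .
\end{equation}

\noindent{\it Proof.} Take $B$ from Lemma~1 with $L=m+2$. Choose $Y$ so large that
\begin{equation}\label{Y}
8\ell(P)e^{-Y/2}+2Be^{-Y/(4\sqrt{m+2})}\le\epsilon/2,\qquad
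\delta\big(\tfrac38e^{Y/4}-812\big)\ge4\ell(P)+B .
\end{equation}
As the pairs and the weights vary, the functions
$$e^{-W(\lambda)}\Big\{\re\Lambda_P(\lambda)+\sum_j\alpha_j\re\Lambda_{k_j,x_j}(\lambda)-(\cos q\lambda-1)\Big\}$$
form a convex subset of the real space $C_0[0,\infty)$. Suppose that its distance from zero exceeds $\epsilon$. By the Hahn--Banach and Riesz theorems, there is then $\nu\in\mathbb B$ for which the expression inside the modulus in (\ref{main}) is less than $-\epsilon$ for every choice of pairs and weights. So it suffices to show that, {\it for each fixed} $\nu\in\mathbb B$, some choice makes that expression at least $-\epsilon$.

An atom of $\nu$ at zero does not affect the expression, so assume that $\nu(\{0\})=0$. We may also assume that $\nu\ne0$. Put
$$M=\sup_{t\ge0}|C(t)|e^{b(t)/4}.$$

{\it Case 1: $M=\infty$.} We show that $\Lambda_{k,x}[\nu]/k$ is unbounded above. One pair with weight $\delta/k$ then suffices.

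Suppose that it is bounded above. Let $C_h(t)=\int e^{i\lambda t}h(\lambda)\nu(d\lambda)$, which is real. By (\ref{asym}) and the bound $|H_{P_{k,x},n}|\le203k$,
$$\Lambda_{k,x}[\nu]=A(-s_0)^kC_h(k-1+x)+O(s_0^{k/2}).$$
Every large $t$ can be written as $k-1+x$ with $x\in[1,3]$, both for $k=\lfloor t\rfloor$ and for $k=\lfloor t\rfloor-1$. Choose the value of $k$ for which $(-1)^kC_h(t)\ge0$. It follows that $C_h(t)=O(s_0^{-t/2})=O(e^{-10t})$ as $t\to\infty$.

We now remove the factor $h$. The function $f_1(\lambda)=e^{-i\lambda}f(\lambda)$ is the characteristic function of a variable exceeding $1$, and $|f_1(\lambda)|<1$ for $\lambda\ne0$. Put $E_p(t)=\int e^{i\lambda t}(1-f_1)^p\,d\nu$. We have
$$(1-f_1)^2=h\cdot(1-w)^2(1-\zeta)^2\zeta^{-2},$$
and the multiplier of $h$ is the transform of a finite measure on $[-2,\infty)$. Thus $E_2(t)=O(e^{-10t})$. Since $\nu(\{0\})=0$, dominated convergence gives
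$$E_p(t)=\sum_{j\ge0}\int e^{i\lambda t}f_1^j(1-f_1)^{p+1}\,d\nu,\qquad p=1,0 .$$
The $j$th term is an average of values of $E_{p+1}$ on $[t+j,\infty)$. Hence $E_1$, and then $E_0=C$, are $O(e^{-10t})$. As $b(t)/4=5t+O(1)$, this contradicts $M=\infty$.

\smallskip
{\it Case 2: $M<\infty$.} Assign to a window with $n$ letters and duration $u$ the {\it value} $a_nC(u)$. By (\ref{H}) and (L1), $\Lambda_Q[\nu]$ is the expected total value of the windows starting in a given word, provided that the expected total of the absolute values is finite. The bounds below verify this proviso.

By (\ref{b}), a slow window with $n\ge m$ letters has absolute value at most $2Me^{b(n)-b(64n)/4}\le2Me^{-b(n)}$. So the slow windows contribute at most $4\ell(Q)Me^{-b(m)}$ in absolute value. In particular, (S1) gives
\begin{equation}\label{base}
|\Lambda_P[\nu]|\le4\ell(P)Me^{-b(m)} .
\end{equation}
Choose $t\ge0$ with $|C(t)|e^{b(t)/4}\ge M/2$.

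Suppose first that $t<m+1$. Then $M\le2e^{b(m+1)/4}\le2e^{b(m)/2}$, so $|\Lambda_P[\nu]|\le8\ell(P)e^{-Y/2}$. Also,
$$\sup_{u\ge m+2}|C(u)|\le2e^{-\{b(m+2)-b(m+1)\}/4}\le2e^{-Y/(4\sqrt{m+2})}.$$
By Lemma~1 and (\ref{Y}), taking all the weights to be zero suffices.

Suppose next that $t\ge m+1$. Write $t=k-1+x$ with $k\ge m$, $x\in[1,3]$ and $(-1)^kC(t)\ge0$. We bound $\Lambda_{k,x}[\nu]$ from below. By (S2), the windows that do not meet exactly one burst contribute at most $812kM$ in absolute value. Because the words are i.i.d., the other windows may be grouped by the burst that they meet rather than by the word in which they start. This leaves the expected totals per word unchanged.

Fix a burst, and put $Z=e^{b(k)-b(t)/4}$. The window equal to the burst has value $a_kC(t)\ge MZ/2$. Any other window meeting only this burst omits $l$ of its letters and contains $j$ long letters, where $l+j\ge1$. There are at most $l+j+1$ such windows for given $l$ and $j$. Let $k'=k-l$, and let $t'$ be the duration of the $k'$ burst letters in the window. Then $k'\le t'\le3k'$ and $t-t'\le3l$. Concavity of $b$ gives
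$$b(t)-b(t')\le b(k'+3l)-b(k')\le3\{b(k)-b(k')\}.$$
Since $y$ is nonincreasing, (\ref{b}) gives
$$b(t'+64j)-b(t')\ge64\int_0^jy(64(k'+u))\,du\ge8\{b(k'+j)-b(k')\}.$$
Combining these inequalities and using $y\ge20$, we obtain
\begin{align*}
b(k'+j)-\tfrac14b(t'+64j)&\le\log Z-\tfrac14\{b(k)-b(k')\}-\{b(k'+j)-b(k')\}\\
&\le\log Z-5(l+j).
\end{align*}
The window has $k'+j$ letters and duration at least $t'+64j$. Its absolute value is therefore at most $2MZe^{-5(l+j)}$. The total over all these windows is at most
$$2MZ\sum_{n\ge1}(n+1)^2e^{-5n}\le MZ/8 .$$
Hence $\Lambda_{k,x}[\nu]\ge\frac38MZ-812kM$. Since $t\le3k$, we have $b(t)\le3b(k)$, and so $Z\ge e^{b(k)/4}\ge ke^{Y/4}$ by (\ref{b}). Now (\ref{Y}) yields
$$(\delta/k)\Lambda_{k,x}[\nu]\ge\{4\ell(P)+B\}M .$$
On the other hand, $|\Lambda_P[\nu]|\le4\ell(P)M$ by (\ref{base}), and $|C(q)-C(0)|\le\epsilon/2+BM$ by Lemma~1. So the single pair $(k,x)$ with weight $\delta/k$ suffices.\hfill$\Box$

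\medskip\noindent{\it Step 6: Construction of the scheme.} Let $\overline{\mathbb A}$ be the closure of $\mathbb A$ in the metric space of Step~2. Let $\mathbb O(q,\epsilon)$ be the set of $Q\in\overline{\mathbb A}$ for which there are finitely many numbers $\gamma_n$ with
$$\sup_{\nu\in\mathbb B}\Big|\sum_{n\ge1}\gamma_n\int H_{Q,n}\,d\nu-\{C(q)-C(0)\}\Big|<2\epsilon .$$
This set is open in $\overline{\mathbb A}$, by the continuity noted in Step~2.

It is also dense. Given $P\in\mathbb A$ and $\delta>0$, apply Lemma~3, and for large $N$ put
$$Q_N=\Big(1-\frac1N\sum_j\alpha_j\Big)P+\frac1N\sum_j\alpha_jP_{k_j,x_j}^N\in\mathbb A .$$
Then $\limsup_N\|Q_N-P\|$ is at most an absolute constant times $\delta$. By (\ref{rep}) and Lemma~2, the functions $\Psi,U,V$ of $Q_N$ converge to those of $P$. The function $I$ of $Q_N$ converges to that of $P$ plus $\sum_j\alpha_jH_{P_{k_j,x_j}}$. These limits are uniform on $D\times\mathbb R$. Since $\re\Psi\le1/2$ throughout, it follows that
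$$\Lambda_{Q_N}\longrightarrow\Lambda_P+\sum_j\alpha_j\Lambda_{k_j,x_j}\qquad\mbox{uniformly on }\mathbb R .$$
By the strict inequality (\ref{main}) and (L3), $Q_N\in\mathbb O(q,\epsilon)$ for large $N$. This proves density.

By Baire's theorem, there is a law $Q$ with $\|Q-P_0\|<1$ that belongs to $\mathbb O(q,1/j)$ for all rational $q$ and all integers $j\ge1$. Take the regenerative scheme defined by $Q$, independently of $X$. Its mean spacing is at most the mean duration of a word, which is at most $129+\mu$. Every member of $\mathbb S_W$ is a multiple of a member of $\mathbb B$, and its variance is $r(0)$. Hence (\ref{H}) and the definition of $\mathbb O(q,1/j)$ give (\ref{stab}). By (\ref{stab}), two spectra in $\mathbb S_W$ with the same $R$ have the same covariance at every rational lag. They are therefore equal.\hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem 2.} Increasing $d$ only shrinks the band. So, after rescaling, we may assume that the spacing $T$ has essential infimum $1$. The function $f(z)=Ee^{izT}$ is analytic for $\im z>0$ and continuous for $\im z\ge0$. We have $r(n)=\int f^n\,d\Phi$. Suppose that the scheme is alias-free on $[-2\pi,2\pi]$.

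\medskip\noindent{\it Step 1: The shape of the curve.} The spectrum $\delta_b+\delta_{-b}$ gives $r(n)=2\re f(b)^n$. Therefore
\begin{equation}\label{inj}
f(b)\ne f(a)\qquad\mbox{for }|a|<b\le2\pi .
\end{equation}
Call $[\alpha,\alpha']\subset[0,2\pi]$, with $\alpha<\alpha'$, an {\it excursion} if $f$ is real at its ends and nonreal in between. By (\ref{inj}), the arc $f([\alpha,\alpha'])$ and its complex conjugate form a Jordan curve $\Gamma$. The interior of $\Gamma$ is connected and symmetric, so it meets the real axis. It thus contains the open segment between $f(\alpha)$ and $f(\alpha')$.

No point $f(b)$ with $0\le b\le2\pi$ lies inside $\Gamma$. If one did, the harmonic measure $\omega$ on $\Gamma$ at $f(b)$ would satisfy $\int z^n\omega(dz)=f(b)^n$ for all $n\ge0$. Pull $\omega$ back under $f$ to $[\alpha,\alpha']\cup[-\alpha',-\alpha]$, and add the reflected measure. The resulting spectrum differs from $\delta_b+\delta_{-b}$ but has the same $R$.

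\medskip\noindent{\it Step 2: The direction of the chords.} By (\ref{inj}), $f(2\pi)\ne f(0)$. Hence, for all $\kappa\in(\pi,3\pi/2)$ close enough to $\pi$, the chord $f(b)-f(a)$ does not vanish on the convex set
$$\Delta=\{(a,b):\ -b<a\le0,\ b-a\le2\kappa\}.$$
Let $\theta(a,b)$ be its continuous argument on $\Delta$. Since $|f|\le1$, we can normalize it so that $\theta(0,b)\in(\pi/2,3\pi/2)$ for $0<b\le2\kappa$. We choose $\kappa$, and find $\theta$ near the vertex $(-\kappa,\kappa)$, in two cases.

(i) Suppose that $\kappa$ can be chosen with $f(\kappa)$ nonreal. Then $\theta$ extends continuously to the vertex. Follow the argument of $f(\kappa)-z$ along the path $z=f(-\lambda)$, $0\le\lambda\le\kappa$. Only finitely many excursions in $[0,\kappa]$ leave the strip $|\im z|<|\im f(\kappa)|$. Replace the arc of each of them by the real segment joining its ends. This does not change the variation of the argument, because $f(\kappa)$ is exterior to the corresponding curve $\Gamma$.

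After the last real point, the path lies in the half-plane opposite to $f(\kappa)$. So $f(\kappa)-z$ is never real along the modified path, and its argument stays in $(0,\pi)$ or in $(\pi,2\pi)$. Its final value is $2i\im f(\kappa)$. Thus $\theta(-\kappa,\kappa)$ is $\pi/2$ or $3\pi/2$.

(ii) Otherwise, $f$ is real on an interval with left end $\pi$. By reflection, it is analytic across this interval. Choose $\kappa$ there with derivative $f'(\kappa)\ne0$. Replacing all the excursions in $[0,\kappa)$ by their segments gives a continuous real path. It starts at $1$, and it omits $f(\kappa)$ by Step~1. So every real value of $f$ on $[0,\kappa)$ exceeds $f(\kappa)$. It follows that $f'(\kappa)<0$ and that $\theta(-\lambda,\kappa)\in(0,2\pi)$ for $0\le\lambda<\kappa$. Near the vertex the chords are real and negative, so $\theta=\pi$ there.

\medskip\noindent{\it Step 3: The argument principle.} Put
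$$F(z)=f(z+\kappa)-f(z-\kappa)=2iE[e^{izT}\sin\kappa T].$$
Then $F(-\bar z)=-\overline{F(z)}$. For $0<x\le\kappa$, the number $\theta(x-\kappa,x+\kappa)$ is a continuous argument of $F(x)$. We continue this branch along the polygonal path from $0$ to $\kappa$, then to $\kappa+iy$, and then to $iy$, where $y$ is large.

In case~(ii), $F(z)=2f'(\kappa)z+O(z^2)$ near zero. In that case we start the path at $i\eta$, with $\eta>0$ small, and join this point to $\eta$ by a quarter circle. The initial argument is then $3\pi/2$. So in both cases the initial argument is at least $\pi/2$.

On the vertical side,
$$\re F(\kappa+iu)=-E[e^{-uT}(1-\cos2\kappa T)]<0,$$
because $1$ is in the support of $T$ and $\cos2\kappa\ne1$. The argument therefore stays in $(\pi/2,3\pi/2)$ on this side. As $y\to\infty$, the law of $T$ weighted by $e^{-yT}/f(iy)$ concentrates at $1$. Hence
$$F(x+iy)/f(iy)\longrightarrow2ie^{ix}\sin\kappa=2|\sin\kappa|\,e^{i(x-\pi/2)}$$
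uniformly for $0\le x\le\kappa$. Since $\kappa-\pi/2\in(\pi/2,\pi)$, our branch on the top side is $x-\pi/2+o(1)$. As $F(iy)$ is purely imaginary, the final argument is $-\pi/2$.

The argument thus decreases by at least $\pi$ along the path. Close the path by its mirror image in the imaginary axis, traversed in reverse. By symmetry, this half contributes the same decrease. We have found a positively oriented simple contour on which $F$ does not vanish and has negative winding number. This is impossible, since $F$ is analytic inside the contour and continuous up to it.\hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem 3.} We may assume that $\lambda_0>\pi$. Then $0<\sigma(\lambda_0-\pi)<\pi$ and $\lambda_0<2\pi$. For $p<1/2$, write
$$f(\lambda)=e^{i\lambda}(1-p+pe^{i\sigma\lambda})=\rho(\lambda)e^{i\psi(\lambda)},\qquad
\rho(\lambda)^2=1-4p(1-p)\sin^2(\sigma\lambda/2),$$
where $\rho>0$ and $\psi$ is continuous and odd. As $p\to0$, $\psi'\to1$ uniformly. So for small $p$ the function $\psi$ is strictly increasing, and $\pi<\psi(\lambda_0)<2\pi$. Define $\lambda_1$ by $\psi(\lambda_1)=\pi$.

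Suppose that $-\lambda_0\le a<b\le\lambda_0$, and that $f(a)$ and $f(b)$ lie on the same ray from the origin. Then $\psi(b)-\psi(a)=2\pi$, so $b-a\to2\pi$ uniformly as $p\to0$. Also, $|a+b|\le2\lambda_0-(b-a)$. For small $p$ we therefore have $\sin(\sigma(b-a)/2)<0$ and $\sigma|a+b|/2<\pi$. It follows that
$$\rho(b)^2-\rho(a)^2=-4p(1-p)\sin\frac{\sigma(b-a)}2\,\sin\frac{\sigma(a+b)}2$$
has the sign of $a+b$, which is the sign of $b-\lambda_1$.

Thus $f$ is one-to-one on $[-\lambda_0,\lambda_0]$, except that $f(-\lambda_1)=f(\lambda_1)$. Its image $\Omega$ consists of the star-shaped Jordan curve $\Gamma=f([-\lambda_1,\lambda_1])$ and two arcs that start at $f(\lambda_1)$ and then stay strictly outside $\Gamma$. These arcs are polar graphs over the disjoint ranges of angles $(\pi,\psi(\lambda_0)]$ and $[2\pi-\psi(\lambda_0),\pi)$. Neither reaches the positive real axis.

Let $K$ be the union of $\Omega$ and the interior of $\Gamma$. Then $\partial K=\Omega$, and the complement of $K$ is connected. Indeed, a point between $\Gamma$ and one of the arcs can be moved between the two polar graphs until it passes the free end of the arc. Every other point outside $K$ can be moved radially to infinity.

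The Walsh--Lebesgue theorem states that, if a compact plane set $K$ has connected complement, the real parts of polynomials are uniformly dense in the real continuous functions on $\partial K$ \cite[Ch.~II]{Gamelin}. Let $\nu$ be the difference of two spectra on $[-\lambda_0,\lambda_0]$ with the same $R$. Its image under $f$ is a real measure on $\partial K$ that annihilates all polynomials. This image is therefore zero. Hence $\nu$ is concentrated on $\{-\lambda_1,\lambda_1\}$ and has total mass zero. Since $\nu$ is symmetric, $\nu=0$.\hfill$\Box$

\end{document}
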